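\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\tY}{\widetilde{\mathbf{Y}}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

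\title{How Far Can Sparsity Be Augmented?\\
A Logarithmic Law for Network Realization Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive constant, how many signals a sub-controller
must read in the worst case in order to stabilize a linear time-invariant
network via a Network Realization Function. For possibly improper networks
with $m$ inputs, $m$ outputs and at most $\nu$ unstable poles, where
$m\le\nu\le m^2/\log_2m$, and with a sparsity pattern that may be chosen for
each network, this number is $\log_2(\nu/m)+O(1)$. If $h\le m$ scalar internal
signals may also be communicated, it becomes $\log_2\min\{\nu/m,m/h\}+O(1)$.
The lower bound holds for networks whose centralized coprime factor stability
margin exceeds $0.7$, and no choice of factorization or of approximate model
evades it. The matching upper bound concerns stabilization, with no prescribed
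margin.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A controller in \emph{Network Realization Function} (NRF) form computes each
command from some of the measurements and some of the other commands, without
any exchange of internal states \cite{NRF}. Speril\u{a}, Oar\u{a}, Ciubotaru
and Sab\u{a}u \cite{source} design such controllers for descriptor networks by
fixing a Doubly Coprime Factorization (DCF) and constraining the Youla
parameter. If the desired pattern is infeasible, they pass to a nearby model
which supports it, and they ask for enough robustness to cover the true
network. This technique, called \emph{augmented sparsity}, yields two incoming
links per node in their example. It is natural to ask how far it can be pushed,
and how much is lost by communicating only commands and measurements.

For a \emph{given} pattern, stabilizability is decided by the classical tests
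for fixed modes \cite{WD,AC,Ozg}, which also admit a min-cut reading \cite{PS}.
Sparsest patterns have been studied in \cite{PKA,Carv,MCB} for direct output
feedback and generic plant parameters. That setting excludes the repeated
nonzero poles which identical subsystems create. It is also known that
exchanging controller states of sufficient dimension over a strongly connected
graph removes all fixed modes, whereas exchanging only measurements may not
\cite{Liu}.

Yet these results do not say how many scalar links an NRF needs, and we know of
no earlier bounds which identify the worst-case growth of this number. We show
that it is logarithmic in the number of unstable poles per input, with leading
constant equal to one.

\subsection{Paper structure and contributions}

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{subsec:prob}
states the main result, Theorem~\ref{thm:main}. All networks are square, and
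all systems are continuous-time, finite-dimensional, linear and time-invariant.
The contributions are the following:
\begin{enumerate}
\item In Sections~\ref{subsec:match} and~\ref{subsec:hard}, we relate sparse
stabilization to a family of matching problems, and we show that \emph{every}
such family arises from a network with centralized margin above $0.7$;
\item In Section~\ref{subsec:lower}, we deduce lower bounds on the in-degree of
every sub-controller and, when internal signals are allowed, on the average
in-degree;
\item In Section~\ref{sec:upper}, we construct patterns which match these
bounds up to an additive constant for $m\le\nu\le m^2/\log_2m$;
\item In Section~\ref{sec:ex}, for $m$ a power of two, we give a network whose
stabilizing controllers are all full matrices, while its optimal NRF has
exactly $\log_2m+1$ links per node.
\end{enumerate}
Section~\ref{sec:outro} concludes the paper, and the Appendix holds the proofs.

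\section{Preliminaries}\label{sec:prelim}

\subsection{Nomenclature and definitions}

We write $\log$ for $\log_2$, $1:n$ for $\{1,\dots,n\}$, $\mathbb{F}_2$ for the
field with two elements and $\Omega:=\{s\in\mathbb{C}\,|\,\mathrm{Re}\,s\ge0\}
\cup\{\infty\}$. Let $\mathcal{R}^{p\times m}$ be the set of real-rational
$p\times m$ Transfer Function Matrices (TFMs), proper or not. Those without
poles in $\Omega$ are \emph{stable} and form the set $\RH$. A square stable TFM
with a stable inverse is \emph{unimodular}.

We use the following facts from \cite{Vid}. The scalar elements of $\RH$ form a
principal ideal domain, in which finitely many elements generate the unit ideal
if and only if they have no common zero in $\Omega$. Every
$\bG\in\mathcal{R}^{m\times m}$ has a Right Coprime Factorization (RCF)
\[
\bG=\bN\bM^{-1},\qquad \bR:=\begin{bmatrix}\bM\\ \bN\end{bmatrix}\in\RH .
\]
Coprimeness means that $\bR$ has full column rank throughout $\Omega$ or,
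equivalently, a stable left inverse. The \emph{unstable poles} of $\bG$ are the
zeros of $\det\bM$ in $\Omega$. Their number, with multiplicities and including
those at $\infty$, is denoted $\nu(\bG)$. It is at most the McMillan degree
$\deg\bG$.

A controller $\bK$ \emph{stabilizes} $\bG$ if $\det(I-\bK\bG)\not\equiv0$ and
\[
\bH(\bG,\bK):=\begin{bmatrix}I\\ \bG\end{bmatrix}(I-\bK\bG)^{-1}
\begin{bmatrix}I&-\bK\end{bmatrix}\in\RH .
\]
Its \emph{margin} is then $b(\bG,\bK):=\|\bH(\bG,\bK)\|_\infty^{-1}$. As in
\cite{source}, $\mathcal{C}_{\bG}^\epsilon$ consists of the TFMs obtained by
adding a stable perturbation of norm less than $\epsilon$ to a normalized RCF
of $\bG$. If $b(\bG,\bK)\ge\epsilon$, then $\bK$ stabilizes all of
$\mathcal{C}_{\bG}^\epsilon$ \cite{GM,GS}.

\subsection{NRF-based control laws}\label{subsec:laws}

Let $h\ge0$ and $n:=m+h$. Stack the commands $u_1,\dots,u_m$ and $h$ scalar
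\emph{internal signals} $\xi_1,\dots,\xi_h$ into a vector $v$. A \emph{law} is
an equation
\begin{equation}\label{eq:law}
v=\bPhi v+\bGam y,\qquad
\bPhi\in\mathcal{R}^{n\times n},\ \bGam\in\mathcal{R}^{n\times m},
\end{equation}
in which $\bPhi$ has zero diagonal and $\det(I-\bPhi)\not\equiv0$. For $h=0$,
this is the architecture of \cite{source,NRF}. The law is \emph{stabilizing} if
\[
\bK:=\begin{bmatrix}I_m&0\end{bmatrix}(I-\bPhi)^{-1}\bGam
\]
stabilizes $\bG$. The \emph{in-degree} $d_i$ is the number of nonzero entries
in row $i$ of $\begin{bmatrix}\bPhi&\bGam\end{bmatrix}$.

Denote the sets of commands, measurements and internal signals by $\cU$, $\cY$
and $\cA$, and put $\cE:=\cU\cup\cY$. The rows of $\bR$ are indexed by $\cE$,
and the columns of $\begin{bmatrix}I-\bPhi&-\bGam\end{bmatrix}$ by
$\cE\cup\cA$. The \emph{support} of row $i$ is the set of signals at which row
$i$ of the latter TFM is nonzero. It contains $v_i$ and has $d_i+1$ elements.

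Our lower bounds apply to all stabilizing laws. Our upper bounds deliver laws
of the more demanding type used in \cite{source}. To define it, regard $\xi$ as
a dummy input of the network, so that $\bG_h:=\begin{bmatrix}\bG&0\end{bmatrix}$
has the RCF
\[
\bR_h:=\begin{bmatrix}\bM&0\\0&I_h\\ \bN&0\end{bmatrix}.
\]
Write $\tY^{\rm diag}$ for the diagonal part of a square TFM $\tY$. We call a
law \emph{coprime} if
\begin{equation}\label{eq:nrf}
\bPhi=I-(\tY^{\rm diag})^{-1}\tY,\qquad \bGam=(\tY^{\rm diag})^{-1}\tX,
\end{equation}
for some $\bL=\begin{bmatrix}\tY&-\tX\end{bmatrix}\in\RH$ such that $\bL\bR_h$
is unimodular and both $\tY(\infty)$ and $\tY^{\rm diag}(\infty)$ are
invertible. A coprime law is proper. It is also stabilizing, since
$\bH(\bG,\bK)$ is a submatrix of
$\bH(\bG_h,\tY^{-1}\tX)=\bR_h(\bL\bR_h)^{-1}\bL$.

\subsection{Two combinatorial tools}

We say that sets $\cS_1,\dots,\cS_n$ \emph{match} an $n$-element set if its
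elements can be listed as $\sigma_1,\dots,\sigma_n$ with $\sigma_i\in\cS_i$. By
Hall's theorem \cite{Hall}, this holds if and only if
$\cS(I):=\bigcup_{i\in I}\cS_i$ contains at least $|I|$ of those elements, for
every $I\subseteq1:n$.

The Lov\'asz Local Lemma \cite[Lemma~5.1.1]{AS} states that finitely many
events $F$ can all be avoided, provided that there are $x_F\in[0,1)$ with
$\mathbb{P}(F)\le x_F\prod_{F'}(1-x_{F'})$, where $F'$ runs over the neighbors
of $F$ in a dependency graph. We need the following form.

\begin{lemma}\label{lem:LLL}
Consider $n$ independent random variables and finitely many events $F$, each
determined by the variables in a nonempty set $I_F\subseteq1:n$. If
\[
\textstyle\sum_{F:\,r\in I_F}2^{|I_F|}\,\mathbb{P}(F)\le\frac12,
\quad\forall r\in1:n,
\]
then, with positive probability, none of the events occurs.
\end{lemma}
\begin{proof}
Take $x_F:=2^{|I_F|}\mathbb{P}(F)$. The product over the neighbors of $F$ is at
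least $\prod_{r\in I_F}\big(1-\sum_{F':\,r\in I_{F'}}x_{F'}\big)\ge2^{-|I_F|}$.
\end{proof}

\section{Theoretical results}

\subsection{Problem statement and main result}\label{subsec:prob}

We seek the smallest in-degree which suffices for all networks having at most
$\nu$ unstable poles. The designer knows the network and is free to choose the
pattern, the factorization and the controller's order.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $\nu\ge m$ and $0\le h\le m$ be integers and, with $m/0:=\infty$,
define
\[
\mu:=\min\{\nu/m,\ m/h\}.
\]
\begin{enumerate}
\item[$\mathbf{(a)}$] If $\nu\le m^2/\log m$, there is a strictly proper
$\overline{\bG}\in\mathcal{R}^{m\times m}$, independent of $h$, which has
$\nu(\overline{\bG})\le\deg\overline{\bG}\le\nu$ and a stable stabilizing
controller of margin greater than $0.7$, and for which every stabilizing law
with at most $h$ internal signals obeys
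\[
\textstyle\frac1m\sum_{i=1}^md_i>\log\mu-4 .
\]
If $h=0$, then $d_i>\log(\nu/m)-3$ for \emph{every} $i\in1:m$.
\item[$\mathbf{(b)}$] If $h=0$ or $\nu\le m^2$, then every
$\bG\in\mathcal{R}^{m\times m}$ with $\nu(\bG)\le\nu$ has a coprime law with at
most $h$ internal signals in which all rows, including those of the internal
signals, obey
\[
d_i\le\max\{70,\ \log\mu+28\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The ingredients are developed below and are assembled in the Appendix.
\end{proof}

In the range of point $\mathbf{(a)}$, the worst-case total number of links is
therefore $m\log(\nu/m)+O(m)$ when $h=0$. Up to about $m^2/\nu$ internal
signals save only a bounded number of links per node. Beyond that, each
doubling of $h$ saves one link per node, up to a bounded overall error.

\begin{remark}\label{rem:aug}
Theorem~\ref{thm:main} with $h=0$ delimits the method of \cite{source}. Take
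any model $\bG$ and any $\epsilon$ with
$\overline{\bG}\in\mathcal{C}_{\bG}^\epsilon$. If even one sub-controller reads
at most $\log(\nu/m)-3$ signals, then the law cannot stabilize all of
$\mathcal{C}_{\bG}^\epsilon$. Hence the norm test of
\cite[Theorem~III.1]{source} fails for every DCF and every Youla parameter, and
such a law has margin below $\epsilon$ if it stabilizes $\bG$ at all. In
particular, slightly perturbing $\overline{\bG}$ into a generic network leaves
these laws with a small margin.

Conversely, let $\bL$ come from point $\mathbf{(b)}$. Then $\bL$ and the RCF
$\bR(\bL\bR)^{-1}$ satisfy a B\'ezout identity, so they extend to a DCF (not
necessarily an observer-based one). For this DCF, the zero Youla parameter
meets the sparsity and invertibility conditions of
\cite[Proposition~III.1]{source}.
\end{remark}

\subsection{Sparse stabilization as a matching problem}\label{subsec:match}

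Call an $m$-element set $\cB\subseteq\cE$ a \emph{basis at}
$\lambda\in\Omega$ if the rows of $\bR(\lambda)$ indexed by $\cB$ are
independent. Its \emph{weight} is $|\cU\setminus\cB|=|\cY\cap\cB|$. The next
result adapts the classical fixed-mode tests \cite{WD,AC}, in their fractional
form \cite{Ozg}, to laws of type \eqref{eq:law}. We include a proof because our
networks may be improper and our laws need not be coprime.

\begin{proposition}\label{prop:match}
Let $\bG\in\mathcal{R}^{m\times m}$ have the RCF $\bR$.
\begin{enumerate}
\item[$\mathbf{(a)}$] One can choose a basis at each distinct unstable pole so
that the weights are positive and sum to at most $\nu(\bG)$.
\item[$\mathbf{(b)}$] Let $v_i\in\cS_i\subseteq\cE\cup\cA$ for $i\in1:n$.
Suppose that at each unstable pole there is a basis $\cB$ such that these sets
match $\cB\cup\cA$. Then there is a coprime law whose row $i$ has support in
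$\cS_i$, for all $i$.
\item[$\mathbf{(c)}$] Suppose that, at some finite $\lambda\in\Omega$, the rows
of $\bR(\lambda)$ outside a set $\cB\subseteq\cE$ vanish. Then, in any
stabilizing law with $h$ internal signals, at most $h$ rows have a support
disjoint from $\cB$.
\end{enumerate}
\end{proposition}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\subsection{Networks with prescribed bases}\label{subsec:hard}

We now show that the bases of a network can be prescribed at will, without
making centralized control difficult.

\begin{proposition}\label{prop:hard}
Let $\cB_1,\dots,\cB_\ell\subseteq\cE$ be $m$-element sets with weights
$k_1,\dots,k_\ell$, and let $0<\epsilon<1/\sqrt2$. There is a strictly proper
$\bG\in\mathcal{R}^{m\times m}$, with an RCF $\bR$, such that:
\begin{enumerate}
\item[$\mathbf{(a)}$] $\deg\bG\le2m\ell$, $\nu(\bG)=2\sum_ak_a$, and all
unstable poles lie among the points $\pm ja$, $a\in1:\ell$, of the imaginary
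axis;
\item[$\mathbf{(b)}$] $\cB_a$ is a basis at $\pm ja$, and the rows of
$\bR(\pm ja)$ outside $\cB_a$ vanish;
\item[$\mathbf{(c)}$] some stable $\bK$ stabilizes $\bG$ with
$b(\bG,\bK)>\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{remark}
The use of the imaginary axis is only a convenience. Replacing $s$ with
$s-\tau$, for a small $\tau>0$, moves the points in $\mathbf{(b)}$ into the
open right half-plane. It preserves $\deg\bG$ and, by continuity, point
$\mathbf{(c)}$.
\end{remark}

\subsection{Lower bounds on the in-degree}\label{subsec:lower}

It remains to find a few sets $\cB_a$ such that every small support misses many
of them. We borrow the parity sets from the standard integrality gap example
for set cover \cite[Ch.~13]{Vaz}, and we fit them to an arbitrary $m$ by the
puncturing method of \cite{SS}.

\begin{lemma}\label{lem:parity}
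Let $d\ge1$ and $m\ge d\,2^d$ be integers. There is a list of $2^{d+1}-1$
subsets of $\cE$, each with $m$ elements, such that any set of $w$ signals from
$\cE$ is disjoint from at least $2^{d+1-w}-1$ members of the list.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Beyond the range of Theorem~\ref{thm:main}$\mathbf{(a)}$, random sets give a
less precise answer. Let $D(m,\nu)$ be the least $d$ such that every
$\bG\in\mathcal{R}^{m\times m}$ with $\nu(\bG)\le\nu$ has a stabilizing law
with $h=0$ and all $d_i\le d$.

\begin{proposition}\label{prop:large}
For all $m\ge2$ and $\nu\ge16m$, the number $D(m,\nu)$ lies within absolute
constant factors of $\min\{m,\log(\nu/m)\}$. If $\nu/m\to\infty$ and
$\log\nu=o(m)$, then $D(m,\nu)=(1+o(1))\log(\nu/m)$.
\end{proposition}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\section{Construction of near-optimal patterns}\label{sec:upper}

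\subsection{Procedure setup}\label{subsec:setup}

By Proposition~\ref{prop:match}, we need a single pattern which matches one
basis at each unstable pole. A union bound over all rows and bases would cost
an extra term of order $\log m$ in the in-degree. To avoid this loss, we treat
large and small sets of rows separately in Hall's condition. Fix an integer $d$.

\emph{Step 1.} Choose eight uniformly random injections $\cU\cup\cA\to1:n$ and
eight uniformly random injections $\cY\to1:n$, all independently. Let $\cT_i'$
be the set of signals sent to $i$ by at least one of them.

\emph{Step 2.} For each $i\in1:n$, draw $d$ signals from $\cE$, two from $\cU$
and, if $h>0$, two from $\cA$. All draws are uniform and independent. Let
$\cT_i''$ be the set of signals drawn.

\emph{Step 3.} Put $\cS_i:=\{v_i\}\cup\cT_i'\cup\cT_i''$, which permits an
in-degree of at most $d+20$.

Step 1 is Pinsker's random bounded concentrator \cite{Pin}, and it deals with
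large sets of rows. In Step 2, each draw from $\cE$ halves the probability of
missing a basis. The draws from $\cU$ multiply this probability by at most
$k/m$ for a basis of weight $k$, which is why only the \emph{total} weight
matters.

\subsection{Simultaneous matching guarantee}

\begin{theorem}\label{thm:pattern}
Let $d\ge50$ and $m\ge d+20$. Let $\cB_1,\dots,\cB_\ell\subseteq\cE$ be
$m$-element sets with weights $k_a\ge1$ and $\sum_ak_a\le\nu$. Assume one of
the following:
\begin{enumerate}
\item[(i)] $h=0$ and $2^d\ge48\nu/m$;
\item[(ii)] $h=\lceil128\,m\,2^{-d}\rceil$ and $\nu\le m^2$.
\end{enumerate}
Then, with positive probability, the sets $\cS_1,\dots,\cS_n$ from
Section~\ref{subsec:setup} match $\cB_a\cup\cA$ for every $a\in1:\ell$.
\end{theorem}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{remark}
Linear-size concentrators and superconcentrators \cite{Pin,Val} serve all
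requests by means of a linear number of intermediate vertices. Logarithmic
degrees also arise when most of a random demand is to be matched \cite{CZZ}.
Here, every member of an adversarial list must be matched exactly, with few
intermediate vertices or none. We have not optimized the constants.
\end{remark}

\section{An exactly solvable example}\label{sec:ex}

\subsection{The network}

Let $m=2^d$ with $d\ge1$, let $h=0$ and index the nodes by
$x\in\mathbb{F}_2^d$. Apply Proposition~\ref{prop:hard} to the set $\cY$
together with
\begin{align*}
\cB_{a,c,c'}&:=\{u_x\,|\,a^\top x=c\}\cup\{y_x\,|\,a^\top x=c'\},\\
\cB^{x,z}&:=(\cU\setminus\{u_x\})\cup\{y_z\},
\end{align*}
for all $a\in\mathbb{F}_2^d\setminus\{0\}$, $c,c'\in\mathbb{F}_2$ and
$x,z\in\mathbb{F}_2^d$. The resulting network has $6m^2-2m$ unstable poles. By
Proposition~\ref{prop:match}$\mathbf{(c)}$, each support of a stabilizing law
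meets all of these sets.

\subsection{Optimal architecture}

First, take $\bPhi=0$ and $\bGam=\bK$. The support of row $x$ can meet
$\cB^{x,z}$ only in $y_z$. Thus, \emph{all $m^2$ entries of every stabilizing
controller are nonzero}.

Next, allow any $\bPhi$. Identify $u_x$ with $(0,x)$ and $y_x$ with $(1,x)$ in
$\mathbb{F}_2^{d+1}$. The sets $\cU$, $\cY$ and $\cB_{a,c,c'}$ are precisely
the affine hyperplanes, and every support meets them all (it meets $\cU$ in its
own command). Any $d+1$ points lie in a hyperplane and miss the parallel one.
Hence each support has at least $d+2$ elements, and each in-degree is at least
$d+1$.

This bound is attained by a coprime law on the hypercube,
\begin{equation}\label{eq:cube}
u_x=\textstyle\sum_{k=1}^d\bPhi_{x,x+e_k}\,u_{x+e_k}+\bGam_{x,x}\,y_x,
\end{equation}
where $e_k$ are the unit vectors. By Proposition~\ref{prop:match}$\mathbf{(b)}$,
we only need to check the matchings:
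\begin{enumerate}
\item For $\cY$, each node takes its own measurement.
\item For $\cB_{a,c,c'}$, choose $k$ with $a_k=1$. Each pair $\{x,x+e_k\}$ owns
exactly one measurement and one command from the set. The owner of the
measurement takes it, and the other node takes the command.
\item For $\cB^{x,z}$, follow a simple path from $z$ to $x$. Node $z$ takes
$y_z$, each later node of the path takes its predecessor's command, and all
other nodes take their own commands.
\end{enumerate}
For $m=1024$, direct output feedback thus needs $1024$ links per node, while an
NRF needs exactly $11$.

\section{Conclusion}\label{sec:outro}

For square networks with $m\le\nu\le m^2/\log m$, the worst-case in-degree of a
stabilizing NRF is $\log(\nu/m)+O(1)$, and it is $\log\min\{\nu/m,m/h\}+O(1)$
with $h\le m$ internal signals. No refinement of augmented sparsity can improve
on these values. The upper bounds leave the margin, the controller's order and
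the number of recipients of each signal unconstrained. The lower bounds do not
cover time-varying or nonlinear controllers.

\section*{Appendix}

\textbf{Proof of Proposition~\ref{prop:match}:} For point $\mathbf{(a)}$, let
$\lambda$ be an unstable pole and let $k:=m-\operatorname{rank}\bM(\lambda)\ge1$.
Since $\bR(\lambda)$ has rank $m$, any $m-k$ independent rows of $\bM(\lambda)$
can be completed by $k$ rows of $\bN(\lambda)$ to a basis of weight $k$. After
constant row operations, $k$ rows of $\bM$ vanish at $\lambda$, so $\det\bM$
vanishes there to order at least $k$ (use the variable $1/s$ if
$\lambda=\infty$). Summing over $\lambda$ gives the claim.

For point $\mathbf{(b)}$ and $\sigma\in\cS_1\times\dots\times\cS_n$, let
$\mathbf{t}_\sigma$ be the determinant formed by the rows
$\sigma_1,\dots,\sigma_n$ of $\bR_h$. If row $i$ of $\bL$ vanishes outside
$\cS_i$ for all $i$, then
\begin{equation}\label{eq:multi}
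\det(\bL\bR_h)=\textstyle\sum_\sigma\mathbf{t}_\sigma
\prod_{i=1}^n\bL_{i,\sigma_i}.
\end{equation}
The $\mathbf{t}_\sigma$ have no common zero in $\Omega$. Indeed,
$\sigma=(v_1,\dots,v_n)$ gives $\det\bM$, and at a zero of $\det\bM$ the
assumed matching gives a nonzero determinant. Hence they generate the unit
ideal.

We claim that a multilinear form over a principal ideal domain takes the value
$1$ whenever its coefficients generate the unit ideal. For one argument, this
is immediate. For more arguments, arrange the coefficients in a matrix
$\mathbf{T}$, with rows indexed by $\sigma_1$ and columns by
$(\sigma_2,\dots,\sigma_n)$. The first invariant factor in its Smith form is a
unit, so $\mathbf{x}\mathbf{T}\mathbf{z}=1$ for some vectors $\mathbf{x}$ and
$\mathbf{z}$ over the ring. Fix the first argument to be $\mathbf{x}$. The
coefficients of the remaining form are the entries of $\mathbf{x}\mathbf{T}$,
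which generate the unit ideal, and the claim follows by induction.

Applying the claim to \eqref{eq:multi} yields a stable $\bL$ with the required
pattern and with $\bL\bR_h$ unimodular. Replace $\bL$ by
$\bL+\tau\begin{bmatrix}I_n&0\end{bmatrix}$, which respects the pattern because
$v_i\in\cS_i$. For all small real $\tau\ne0$, the product with $\bR_h$ remains
unimodular, while $\tY(\infty)$ and $\tY^{\rm diag}(\infty)$ are invertible.
Then \eqref{eq:nrf} is the desired law.

For point $\mathbf{(c)}$, suppose that $h+1$ rows of
$\begin{bmatrix}I-\bPhi&-\bGam\end{bmatrix}$ vanish on $\cB$. These rows are
independent over the rational functions, and $|\cA|=h$. Therefore, some nonzero
combination of them vanishes on $\cB\cup\cA$. Let
$\mathbf{c}=\begin{bmatrix}\mathbf{c}_u&\mathbf{c}_y\end{bmatrix}\ne0$ be its
restriction to $\cE$. Substituting $v=(I-\bPhi)^{-1}\bGam y$ shows that
$\mathbf{c}_u\bK+\mathbf{c}_y=0$. Thus
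$\mathbf{c}=\mathbf{c}_u\begin{bmatrix}I&-\bK\end{bmatrix}$, and so
$\mathbf{c}\,\bH(\bG,\bK)=\mathbf{c}$.

By its definition, $\bH(\bG,\bK)=\bR\mathbf{Z}$ for a rational $\mathbf{Z}$,
and $\mathbf{Z}$ is stable because $\bR$ has a stable left inverse. Multiply
$\mathbf{c}$ by a power of $s-\lambda$ to make $\mathbf{c}(\lambda)$ finite and
nonzero. As $\mathbf{c}$ vanishes on $\cB$ and the other rows of $\bR(\lambda)$
are zero, we obtain
$\mathbf{c}(\lambda)=\mathbf{c}(\lambda)\bR(\lambda)\mathbf{Z}(\lambda)=0$, a
contradiction. \qed

\medskip
\textbf{Proof of Proposition~\ref{prop:hard}:} For each $a$, pair the $k_a$
commands outside $\cB_a$ with the $k_a$ measurements inside it. Let
$(P_a)_{ri}:=1$ if $u_i$ is paired with $y_r$, and let all other entries of
$P_a\in\mathbb{R}^{m\times m}$ be zero. Then $\Pi_a:=P_a^\top P_a$ is diagonal,
with $(\Pi_a)_{ii}=1$ if $u_i\notin\cB_a$ and $0$ otherwise. For $\eta>0$,
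define
\begin{gather*}
g_a:=\frac{\eta s}{s^2+a^2},\qquad g:=\sum_{a=1}^\ell g_a,\qquad
\varphi_a:=\frac{g_a}{1+g},\\
\bM:=I-\sum_{a=1}^\ell\varphi_a\Pi_a,\qquad
\bN:=\sum_{a=1}^\ell\varphi_aP_a .
\end{gather*}
Away from its poles, each $g_a$ has a nonnegative real part on $\Omega$, so
$|1+g|\ge1$ there. At $\pm ja$, the function $\varphi_a$ equals $1$ and all the
other $\varphi_c$ vanish. Hence all the $\varphi_a$ are stable, and they vanish
at $\infty$. Moreover,
\[
\bR(\pm ja)=\begin{bmatrix}I-\Pi_a\\P_a\end{bmatrix},
\]
whose rows in $\cB_a$ form a permutation matrix and whose other rows vanish.
The TFM $\bM$ is diagonal, with
\[
\bM_{ii}=\Big(1+\textstyle\sum_{a:\,u_i\in\cB_a}g_a\Big)\big/(1+g).
\]
The zeros of $\bM_{ii}$ in $\Omega$ are exactly the points $\pm ja$ with
$u_i\notin\cB_a$, and they are simple. It follows that $\bR$ has full column
rank on $\Omega$. It is thus an RCF of the strictly proper
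$\bG:=\bN\bM^{-1}$, and $\nu(\bG)=2\sum_ak_a$.

All entries of $\bR$ have the common denominator $(1+g)\prod_a(s^2+a^2)$, of
degree $2\ell$. Realizing $\bR$ column by column therefore takes at most
$2m\ell$ states. Since $\bM(\infty)=I$, a state feedback turns this into a
realization of $\bG$. This proves points $\mathbf{(a)}$ and $\mathbf{(b)}$.

For point $\mathbf{(c)}$, fix $\omega\in\mathbb{R}$ and let $a\in1:\ell$ be
nearest to $|\omega|$. For $c\ne a$, we have $|c-|\omega||\ge\frac12$, whence
$|\varphi_c(j\omega)|\le|g_c(j\omega)|\le2\eta$. Since $g$ is imaginary on the
axis, $\varphi:=\sum_c\varphi_c=g/(1+g)$ satisfies
$|\varphi|^2+|1-\varphi|^2=1$ there. In the identity
\[
\bR=\begin{bmatrix}I-\varphi\Pi_a\\ \varphi P_a\end{bmatrix}
+\sum_{c\ne a}\varphi_c\begin{bmatrix}\Pi_a-\Pi_c\\P_c-P_a\end{bmatrix},
\]
the first term has orthonormal columns at $j\omega$, and each constant matrix
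in the sum has norm at most $3$. Consequently,
\begin{equation}\label{eq:Rnorm}
\|\bN\|_\infty\le\|\bR\|_\infty\le1+6\ell\eta .
\end{equation}

Fix $\eta_0>0$ such that $1+(1+6\ell\eta_0)^2<\epsilon^{-2}$. Let $\bN_0$ be
the TFM $\bN$ obtained for $\eta=\eta_0$, and take the stable controller
$\bK:=-\bN_0^\top$. For any $\eta>0$,
\[
\bM-\bK\bN=I-\textstyle\sum_a\varphi_a(\bK+P_a^\top)P_a .
\]
The stable TFM $\bK+P_a^\top$ vanishes at $\pm ja$, so its product with
$s/(s^2+a^2)$ is bounded on the imaginary axis. Since $|\varphi_a|\le|g_a|$
there, we get $\|\bM-\bK\bN-I\|_\infty\le C\eta$, with $C$ independent of
$\eta$. For $C\eta<1$, the TFM
$\bH(\bG,\bK)=\bR(\bM-\bK\bN)^{-1}\begin{bmatrix}I&-\bK\end{bmatrix}$ is stable
and, by \eqref{eq:Rnorm},
\[
\|\bH(\bG,\bK)\|_\infty\le
\frac{1+6\ell\eta}{1-C\eta}\sqrt{1+(1+6\ell\eta_0)^2}.
\]
This is less than $1/\epsilon$ for all small $\eta$. \qed

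\medskip
\textbf{Proof of Lemma~\ref{lem:parity}:} Let $q:=\lceil m/2^d\rceil\ge d$. The
integer $q2^{d+1}-2m$ is even and lies in $[0,2^{d+1})$, so it equals
$\sum_{t\in T}2^t$ for some $T\subseteq1:d$. Take $q$ copies of
$\mathbb{F}_2^{d+1}$ and, for each $t\in T$, delete a $t$-dimensional subspace
from a different copy. Use the $2m$ remaining vectors as labels for the signals
in $\cE$.

Let $a\in\mathbb{F}_2^{d+1}$ be nonzero. The equation $a^\top x=1$ holds on
half of each full copy and on at most half of each deleted subspace. Hence it
holds for the labels of at least $m$ signals, and we let $\cB_a$ consist of any
$m$ of them. The labels of $w$ signals span a space of dimension at most $w$,
which is annihilated by at least $2^{d+1-w}-1$ nonzero vectors $a$. The
corresponding sets $\cB_a$ contain none of these signals. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:pattern}:} In both cases,
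\begin{equation}\label{eq:small}
n\le1.02\,m,\qquad d(h+1)\le2m .
\end{equation}
The first bound holds since $h/m\le2^{-43}+1/70$. For the second, put
$\delta:=128\,d\,2^{-d}$. Then $d(h+1)\le\delta m+2d$, while
$(2-\delta)m\ge(2-\delta)(d+20)\ge2d$ because $\delta(d+20)\le40$. Write
$\cB_a^+:=\cB_a\cup\cA$.

\emph{Large sets of rows.} Given $k$ signals and $k$ rows, the probability that
Step 1 sends these signals only to these rows is at most $(k/n)^{8k}$. There
are at most $2n$ signals, and
\begin{multline*}
\sum_{1\le k\le n/2}\binom{2n}{k}\binom nk\Big(\frac kn\Big)^{8k}\\
\le\sum_{1\le k\le n/2}\Big(2\ee^2\Big(\frac kn\Big)^6\Big)^k
\le\sum_{k\ge1}4^{-k}<1 .
\end{multline*}
With positive probability, therefore, any $k$ signals with $1\le k\le n/2$ meet
more than $k$ of the sets $\cT_i'$. Fix such an outcome, and suppose that
$|I|>n/2$ and $|\cT'(I)\cap\cB_a^+|<|I|$. Then at least $n-|I|+1$ signals lie
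outside $\cT'(I)$, and any $\max\{1,n-|I|\}$ of them meet at most $n-|I|$ of
the $\cT_i'$. This is a contradiction, so Hall's condition holds whenever
$|I|>n/2$.

\emph{Small sets of rows.} For $a\in1:\ell$ and $1\le|I|\le n/2$, let $F_{a,I}$
be the event that $I$ is inclusion-minimal among the sets of rows with
$|\cT''(I)\cap\cB_a^+|<|I|$. It is determined by the draws of the rows in $I$.
By Hall's theorem, it suffices to avoid all these events, and we do so by
Lemma~\ref{lem:LLL}, with one random variable per row.

Suppose that $F_{a,I}$ occurs. Put $t:=|I|-1$ and $Z:=\cT''(I)\cap\cB_a^+$. By
minimality, any $t$ rows of $I$ draw at least $t$ elements of $\cB_a^+$. Hence
$|Z|=t$, and every element of $Z$ is drawn by at least two rows of $I$. Mark
two draws for each element of $Z$, and let $\alpha:=|Z\cap\cA|\le h$ and
$\beta:=t-\alpha$.

Fix $a$, $t$, $\alpha$ and a row $r$. We bound the total probability of these
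configurations over all $I\ni r$, reading factors with exponent $\alpha=0$ as
$1$. There are at most $n^t/t!$ choices of $I$ and at most
$h^\alpha m^\beta/(\alpha!\,\beta!)$ choices of $Z$. The marked draws can be
chosen in at most
\[
\big(2(t+1)^2\big)^\alpha\big((d+2)^2(t+1)^2/2\big)^\beta
\]
ways, and they take their prescribed values with probability at most
$h^{-2\alpha}m^{-2\beta}$. Every unmarked draw of a row in $I$ must avoid
$\cB_a^+\setminus Z$, which gives three further independent factors:
\begin{enumerate}
\item There are $2t+2$ draws from $\cU$ and only $2t$ marks, so one of these
draws is unmarked. It contributes at most $(k_a+\beta)/m\le(t+1)k_a/m$.
\item If $h>0$, one draw from $\cA$ is likewise unmarked, and it contributes
$\alpha/h$. In both cases, we may use the factor $(t+1)/\bar h$, where
$\bar h:=\max\{h,1\}$.
\item At least $d(t+1)-2\beta=d(\alpha+1)+(d-2)\beta$ draws from $\cE$ are
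unmarked, and each contributes $\theta:=(1+\beta/m)/2$. By \eqref{eq:small},
$\beta\le n/2$ and $\alpha\le h$, we have $\theta\le0.755$ and
$\theta^{d(\alpha+1)}\le2^{-d(\alpha+1)}\ee^{2\beta}$.
\end{enumerate}
Set $p_1:=0$ in case (i) and $p_1:=2^{1-d}m/h$ in case (ii), along with
$p_2:=\frac12\ee^2(d+2)^2\,0.755^{d-2}$. Clearly $p_1\le1/64$. Also
$p_2\le1/64$, since $p_2<0.014$ at $d=50$ and $p_2$ decreases for $d\ge50$.
The product of all the above counts and probabilities is at most
\[
\frac{(t+1)^2k_a}{2^d\,m\,\bar h}\cdot
\frac{(t+1)^{2t}}{t!\,\alpha!\,\beta!}\Big(\frac nm\Big)^tp_1^\alpha p_2^\beta .
\]
As $(t+1)^t/t!\le\ee^t$, the middle fraction is at most
$\ee^{2t}\binom t\alpha$. Summing over $\alpha$ and using
$1.02\,\ee^2/32<1/4$, we obtain
\[
\sum_{I\ni r,\ |I|=t+1}\mathbb{P}(F_{a,I})
\le\frac{(t+1)^2k_a}{2^d\,m\,\bar h}\,4^{-t}.
\]
Finally, $\sum_{t\ge0}(t+1)^22^{1-t}=24$, so that
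\[
\sum_a\sum_{I\ni r}2^{|I|}\,\mathbb{P}(F_{a,I})
\le\frac{24\,\nu}{2^d\,m\,\bar h}.
\]
The right-hand side is at most $1/2$ in case (i) and at most $24/128$ in case
(ii). Lemma~\ref{lem:LLL} applies and, since Steps 1 and 2 are independent, the
proof is complete. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:main}:} For point $\mathbf{(a)}$, if
$\nu<8m$, both lower bounds are negative and $\overline{\bG}=0$ will do.
Otherwise, let $d:=\lfloor\log(\nu/m)\rfloor-2\ge1$. From
$2^{d+2}\le m/\log m$, we get $d\le\log m$ and $d\,2^d\le m$. Apply
Proposition~\ref{prop:hard}, with $\epsilon=0.7$, to the list from
Lemma~\ref{lem:parity}. The resulting network has
$\deg\overline{\bG}\le2^{d+2}m\le\nu$.

Consider a stabilizing law with at most $h$ internal signals. The support of
row $i$ contains at most $d_i+1$ signals from $\cE$, so it misses at least
$2^{d-d_i}-1$ members of the list. By
Proposition~\ref{prop:match}$\mathbf{(c)}$, each member is missed by at most
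$h$ rows. If $h=0$, this forces $d_i\ge d>\log(\nu/m)-3$ for all $i$. In
general, it gives $\sum_{i=1}^m(2^{d-d_i}-1)\le2^{d+1}h$, and so
\[
\frac1m\sum_{i=1}^m2^{-d_i}\le2^{-d}+\frac{2h}m
<\frac{8m}\nu+\frac{2h}m\le\frac{10}\mu .
\]
By Jensen's inequality, the average of the $d_i$ exceeds
$\log\mu-\log10>\log\mu-4$.

For point $\mathbf{(b)}$, choose bases as in
Proposition~\ref{prop:match}$\mathbf{(a)}$ and let
$d:=\max\{50,\lceil\log\mu\rceil+7\}$, so that
$d+20\le\max\{70,\log\mu+28\}$. If $m<d+20$, use no internal signals and take
$\cS_i:=\{u_i\}\cup\cY$. These sets match every $m$-element subset of $\cE$,
and they give $d_i\le m$. Now let $m\ge d+20$. If $\mu=\nu/m$, use case (i) of
Theorem~\ref{thm:pattern}, again with no internal signals. Otherwise,
$\mu=m/h$ with $h\ge1$, so $\nu\le m^2$ by hypothesis, and we use case (ii)
with $\lceil128\,m\,2^{-d}\rceil\le h$ internal signals. In each situation,
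Proposition~\ref{prop:match}$\mathbf{(b)}$ yields a coprime law with all
$d_i\le d+20$. \qed

\medskip
\textbf{Proof of Proposition~\ref{prop:large}:} The upper bounds follow from
Theorem~\ref{thm:main}$\mathbf{(b)}$ and from the pattern
$\cS_i=\{u_i\}\cup\cY$. Put $x:=\nu/m\ge16$. Since $D(m,\nu)\ge1$, the lower
bounds only need to be proved for large $x$. By
Theorem~\ref{thm:main}$\mathbf{(a)}$, we may also assume that $x>m/\log m$, in
which case $\ln(2m)=O(\log x)$.

We use the usual random covering argument. For $d\in1:m$, a uniformly random
$m$-element subset of $\cE$ misses a fixed $d$-element set with probability
$1/\rho_d$, where
\[
\rho_d:=\textstyle\prod_{k=0}^{d-1}\frac{2m-k}{m-k}.
\]
Take $\ell:=\lceil d\rho_d\ln(2m)\rceil$ independent such subsets. The expected
number of $d$-element sets which meet them all is less than
$(2m)^d\ee^{-\ell/\rho_d}\le1$, so for some outcome there is none. By
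Propositions~\ref{prop:hard} and~\ref{prop:match}$\mathbf{(c)}$, it follows
that
\begin{equation}\label{eq:cover}
2\lceil d\rho_d\ln(2m)\rceil\le x\ \Longrightarrow\ D(m,\nu)\ge d .
\end{equation}
The factors of $\rho_d$ increase with $k$ and $\rho_m=\binom{2m}m\le4^m$, so
$\rho_d\le4^d$. Hence \eqref{eq:cover} applies to
$d=\min\{m,\lfloor\frac14\log x\rfloor\}$ for large $x$, which proves the first
assertion. If $d\le m/2$, each factor is at most $2(1+k/m)$, so
$\rho_d\le2^d\ee^{d^2/(2m)}$. When $\log\nu=o(m)$, \eqref{eq:cover} therefore
eventually applies to $d=\lfloor(1-\gamma)\log x\rfloor$, for any fixed
$\gamma\in(0,1)$. This proves the second assertion. \qed

\end{document}
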